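\documentclass[smallextended,final]{svjour3}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\smartqed
\newcommand{\mc}{\mathrm{i}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eK}{\mathsf{K}}
\newcommand{\eE}{\mathsf{E}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}

\begin{document}

\title{The `1/9' Problem for the Generating Function of Bernoulli Polynomials with an Application to Non-local Boundary Value Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The `1/9' Problem for the Generating Function of Bernoulli Polynomials}
\maketitle

\begin{abstract}
Let $q(\tau,w)$ be the generating function of Bernoulli polynomials, whose action on a matrix solves a non-local boundary value problem. For each fixed $\tau\in(0,1]$ we determine the exact geometric rate of best uniform rational approximation to $q(\tau,\cdot)$ on the negative real axis, and on sectors of half-angle less than $\pi/2$ around it. The rate is given by the minimum of a Green energy over measures with two mirror symmetries. In the worst case over normal matrices, it cannot be improved by adapting the rational function to the matrix and the vector. On the negative axis the rate equals Halphen's constant $H=1/9.289\ldots$ if and only if $\tau\ge\tau_*$, where $\tau_*\approx0.7446$ is found in closed form. Below this threshold it increases strictly as $\tau$ decreases, and it tends to $\sqrt H$ as $\tau\to0$. The argument also gives an independent proof of the `1/9' theorem of Gonchar and Rakhmanov.
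\end{abstract}

\section{Introduction}
The subject of this paper is the best rational approximation, for a fixed $\tau\in(0,1]$, of
\begin{equation}\label{q}
q(\tau,w)=\frac{we^{\tau w}}{e^w-1}.
\end{equation}
The Taylor coefficients of this function at $w=0$ are $B_k(\tau)/k!$, where $B_k$ is the $k$th Bernoulli polynomial, and its poles are $\pm2\pi\mc,\pm4\pi\mc,\ldots$. If none of these poles is an eigenvalue of the matrix $A$, the non-local boundary value problem (BVP)
\begin{equation}\label{bvp}
\mathbf u'(\tau)=A\mathbf u(\tau),\qquad \int_0^1\mathbf u(\tau)\,d\tau=\f,
\end{equation}
has the unique solution $\mathbf u(\tau)=q(\tau,A)\f$; see \cite{AG,BEG}. For the two-point condition $\mathbf u(0)-\beta\mathbf u(1)=\f$ the same role is played by
\begin{equation}\label{p}
p_\beta(\tau,w)=\frac{e^{\tau w}}{1-\beta e^w},\qquad 0<|\beta|\le1,\quad\beta\ne1.
\end{equation}
For $\beta=-1$ this is half the generating function of Euler polynomials.

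When $A$ is large and sparse, the work is measured by the number of shifted linear solves and products with $A$. A vector obtained from $\f$ by $n$ such operations and by linear combinations has the form $r(A)\f$, where $r$ belongs to the set $\mathcal R_n$ of rational functions with numerator and denominator of degree at most $n$. Conversely, every such vector can be obtained in this way. In parabolic problems $\|A\|$ grows as the mesh is refined, so the approximation should be uniform on an unbounded set. We therefore put
\[
\Sigma=\{x\in\mathbb C:\ |\arg x|\le\vartheta\}\cup\{0\},\qquad 0\le\vartheta<\pi/2,
\]
let $\psi$ be one of the functions \eqref{q}, \eqref{p} of the variable $w$, and consider
\begin{equation}\label{En}
E_n=\inf_{r\in\mathcal R_n}\ \sup_{w\in-\Sigma}|\psi(w)-r(w)|.
\end{equation}
The case $\vartheta=0$ corresponds to Hermitian negative semidefinite matrices.

Rational approximations of \eqref{q} were obtained from its Fourier series in $\tau$ by Boito, Eidelman and Gemignani \cite{BEG}. Aceto and Gemignani \cite{AG} identified them as Krylov--Lanczos approximations and proposed a rational acceleration scheme. The finite poles of all these approximants are poles of $q$. The error estimates of \cite{AG} hold for fixed $w$, decay algebraically in the number of poles, and have constants that grow with $|w|$. They leave open how fast a method can converge when $\|A\|$ is unrestricted.

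For the initial value problem, that is, for $e^w$ on $(-\infty,0]$, this question is the `1/9' problem, which began with \cite{CMV}. Following computations by the Carath\'eodory--Fej\'er method \cite{TG}, Magnus \cite{Mag} identified the rate as Halphen's constant $H=1/9.28902\ldots$. Gonchar and Rakhmanov \cite{GR} proved this, and Aptekarev \cite{Apt} obtained strong asymptotics. The constant is unchanged for the $\varphi$-functions of exponential integrators \cite{SS,Sch}. Best approximation of the exponential on sectors is studied in \cite{XZ}.

These results do not determine the rate for \eqref{q} or \eqref{p} when $0<\tau<1$. Approximating the two factors $e^{\tau w}$ and $(1-\beta e^w)^{-1}$ separately gives only the upper bound $\sqrt H$ on the negative axis. The difficulty is that infinitely many poles accumulate at $\infty$, which is a point of the approximation set. The contours used in \cite{GR} cross the line carrying these poles, and the theory for functions with a polar singular set \cite{BSY} assumes analyticity on the whole approximation set. We are not aware of an earlier determination of the rate for any $\tau\in(0,1)$.

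We determine it for all $\tau\in(0,1]$. Let $\mathcal M_\tau$ be the set of non-atomic probability measures on $[0,1]$ whose restrictions to $[0,\tau]$ and $[\tau,1]$ are symmetric about the midpoints of these intervals. With $\gamma=\pi/(\pi-2\vartheta)$, define
\begin{equation}\label{energy}
\En(\tau)=\inf_{\mu\in\mathcal M_\tau}\iint\log\left|\frac{s^\gamma+t^\gamma}{s^\gamma-t^\gamma}\right|d\mu(s)\,d\mu(t),
\qquad \rho(\tau)=e^{-2\En(\tau)}.
\end{equation}
Our results are the following.
\begin{itemize}
\item[$\bullet$] For each of the functions \eqref{q}, \eqref{p} we have $E_n^{1/n}\to\rho(\tau)$. This rate is achieved for all matrices with numerical range in $-\Sigma$, whatever their norm. For suitable normal matrices and vectors, no element of $\mathcal R_n$ achieves a better rate, even if it is chosen knowing $A$ and $\f$ (Theorem \ref{main}).
\item[$\bullet$] There is a threshold $\tau_*\in(0,1)$, depending only on $\vartheta$, such that $\rho(\tau)$ equals the rate of the exponential if and only if $\tau\ge\tau_*$. On $(0,\tau_*]$ the function $\rho$ is strictly decreasing, and its limit at $0$ is the square root of that rate (Theorem \ref{shape}).
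\item[$\bullet$] For $\vartheta=0$ we have $\rho(1)=H$ and $\tau_*=\pi/(2\kappa\eK(\kappa))\approx0.7446$, where the modulus $\kappa$ is defined by the equation $\eK(\kappa)=2\eE(\kappa)$ between the complete elliptic integrals (Theorem \ref{explicit}).
\end{itemize}

The idea of reading the rate from determinants of a Hankel operator goes back to Magnus \cite{Mag}. Parfenov \cite{Par} and Prokhorov \cite{Pro} bounded products of best errors from above by combining such determinants with the theorem of Adamyan, Arov and Krein \cite{AAK}, and we follow them in this respect. What makes a matching lower bound possible here is that we write the determinants in the time variable. They then become sums of integrals of constant sign, and a translation in $w$ rules out cancellation between the terms. No extremal contour has to be constructed.

Section \ref{det} introduces these determinants. Section \ref{err} proves the lower and upper estimates. Section \ref{dep} studies the dependence of the rate on $\tau$, and Section \ref{herm} computes the constants for the negative axis. Section \ref{end} lists some open questions.

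\section{Divided Differences and Cauchy Determinants}\label{det}
Fix $\tau\in(0,1]$, $\vartheta\in[0,\pi/2)$ and $0<|\beta|\le1$, with the convention that $\beta=1$ refers to $\psi=q(\tau,\cdot)$. The letters $C,c$ denote positive constants that do not depend on the degrees $n,k$. We work with $x=-w$ and put
\[
F(x)=\psi(-x),\qquad \phi_\beta(t,x)=\frac{e^{-tx}}{1-\beta e^{-x}}.
\]
Thus $F(x)=\phi_\beta(\tau,x)$ if $\beta\ne1$, and $F(x)=x\phi_1(\tau,x)$ if $\beta=1$. In both cases $F$ is analytic near $\Sigma$ and $|F(x)|\le Ce^{-c|x|}$ on $\Sigma$.

Let $J$ reflect each of the intervals $(0,\tau)$ and $(\tau,1)$ about its midpoint, and let $\omega_\beta$ be a weight that distinguishes them:
\[
J(t)=\begin{cases}\tau-t,&0<t<\tau,\\1+\tau-t,&\tau<t<1,\end{cases}
\qquad
\omega_\beta(t)=\begin{cases}1,&0<t<\tau,\\ \beta,&\tau<t<1.\end{cases}
\]
We use the bilinear form
\[
\mathcal B_\beta(U,V)=\int_0^1\omega_\beta(t)\,U(t)\,V(J(t))\,dt .
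\]
Integration over the two intervals gives
\[
\int_0^1\omega_\beta(t)e^{-tx-J(t)y}\,dt
=-\frac{e^{-\tau x}(1-\beta e^{-y})-e^{-\tau y}(1-\beta e^{-x})}{x-y},
\]
that is,
\begin{equation}\label{key}
\frac{\phi_\beta(\tau,x)-\phi_\beta(\tau,y)}{x-y}=-\mathcal B_\beta\bigl(\phi_\beta(\cdot,x),\phi_\beta(\cdot,y)\bigr).
\end{equation}
To remove the pole at the origin, put $f=\phi_\beta$ if $\beta\ne1$, and $f(t,x)=\phi_1(t,x)-1/x$ if $\beta=1$. Since $\int_0^1\phi_1(t,x)\,dt=1/x$ and $J$ preserves Lebesgue measure, in both cases
\begin{equation}\label{keyf}
\frac{f(\tau,x)-f(\tau,y)}{x-y}=-\mathcal B_\beta\bigl(f(\cdot,x),f(\cdot,y)\bigr).
\end{equation}
Determinants of the form $\mathcal B_\beta$ are given by Andr\'eief's formula
\begin{equation}\label{andr}
\det[\mathcal B_\beta(U_i,V_j)]_{i,j=1}^n=
\int\limits_{0<t_1<\dots<t_n<1}\!\!\!\!\det[U_i(t_j)]\,\det[V_i(J(t_j))]\prod_{j}\omega_\beta(t_j)\,d\mathbf t .
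\end{equation}

The functions $t\mapsto e^{-tx}$, $x\in\Sigma$, are bounded in the sector $|\arg t|<\pi/2-\vartheta=\pi/(2\gamma)$. Let $\mathcal H_\gamma$ be the Hardy--Smirnov space of this sector \cite[Ch.~10]{Dur}, with $\|U\|^2=\frac1{2\pi}\int|U|^2|dt|$ taken over the boundary. The substitution $t\mapsto t^\gamma$ reduces it to the Hardy space of a half-plane, so its reproducing kernel at positive points is
\[
S(s,t)=\frac{\gamma(st)^{(\gamma-1)/2}}{s^\gamma+t^\gamma}.
\]
Cauchy's determinant formula gives
\begin{equation}\label{cauchy}
\det[S(s_i,t_j)]=\gamma^n\prod_i(s_it_i)^{(\gamma-1)/2}\,
\frac{\prod_{i<j}(s_j^\gamma-s_i^\gamma)(t_j^\gamma-t_i^\gamma)}{\prod_{i,j}(s_i^\gamma+t_j^\gamma)} .
\end{equation}
In particular, if $g_\gamma(s,t)=\log|(s^\gamma+t^\gamma)/(s^\gamma-t^\gamma)|$, then
\begin{equation}\label{Delta}
\Delta(\mathbf t):=\det[S(t_i,t_j)]=\Bigl(\prod_i\frac{\gamma}{2t_i}\Bigr)\exp\Bigl(-\sum_{i\ne j}g_\gamma(t_i,t_j)\Bigr).
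\end{equation}
The Cauchy--Schwarz inequality for Gram determinants and Hadamard's inequality give
\begin{equation}\label{gram}
|\det[U_i(t_j)]|\le\Delta(\mathbf t)^{1/2}\prod_i\|U_i\|,\qquad U_i\in\mathcal H_\gamma.
\end{equation}

The kernel $g_\gamma$ is the Green function of the sector at positive points. It is invariant under dilations and decreases with $\gamma$. Write $I(\mu,\nu)=\iint g_\gamma\,d\mu\,d\nu$ and $I(\mu)=I(\mu,\mu)$. Green energy is strictly positive definite \cite[Ch.~II]{ST}. Hence $I$ is strictly convex on measures of finite energy, and $I(\mu,\nu)^2\le I(\mu)I(\nu)$. Finally, put
\[
\bar g_\gamma(s,t)=\tfrac12\bigl[g_\gamma(s,t)+g_\gamma(J(s),J(t))\bigr].
\]

\begin{lemma}\label{lem}
The infimum in \eqref{energy} is attained by a unique measure, and $0<\En(\tau)<\infty$. For every $\epsilon>0$ the following hold.
\begin{itemize}
\item[(i)] Some $\mu\in\mathcal M_\tau$ with bounded density and compact support in $(0,1)\setminus\{\tau\}$ satisfies $I(\mu)\le\En(\tau)+\epsilon$.
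\item[(ii)] There is $\gamma'>\gamma$ such that $\sum_{i\ne j}\bar g_{\gamma'}(t_i,t_j)\ge(\En(\tau)-\epsilon)n^2$ for all large $n$ and all $t_1,\dots,t_n\in(0,1)\setminus\{\tau\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $T$ be the disjoint union of $[0,\tau]$ and $[\tau,1]$, omitting the second interval if $\tau=1$. Then $J$ extends to a homeomorphism of the compact space $T$. With $g_\gamma(s,t)=0$ when $st=0$, the kernel $\bar g_\gamma$ is lower semicontinuous on $T\times T$ and infinite on the diagonal. A probability measure $\mu$ with finite $\bar g_\gamma$-energy therefore has no atoms, and by convexity
\begin{equation}\label{sym}
\iint\bar g_\gamma\,d\mu\,d\mu=\tfrac12\bigl[I(\mu)+I(J\mu)\bigr]\ge I\bigl(\tfrac12(\mu+J\mu)\bigr)\ge\En(\tau),
\end{equation}
where $J\mu$ is the image of $\mu$ under $J$. Lebesgue measure has finite energy. A weak limit on $T$ of a minimizing sequence is $J$-invariant, and it is a minimizer by lower semicontinuity. Uniqueness follows from strict convexity, and positivity from $g_\gamma>0$ on $(0,1]^2$.

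For (i), delete from the minimizer the part lying within a small distance of $\{0,\tau,1\}$, and normalize. The result lies in $\mathcal M_\tau$, and its energy is at most $\En(\tau)+\epsilon/2$ because $g_\gamma\ge0$. Then convolve with a narrow even bump function, which preserves both symmetries. On compact subsets of $(0,\infty)^2$ the kernel is $-\log|s-t|$ plus a continuous function. Convolution does not increase the logarithmic energy, and it changes the remaining part arbitrarily little.

If (ii) fails, there are $\gamma_l\downarrow\gamma$ and configurations of $n_l\to\infty$ points that violate the inequality with $\gamma'=\gamma_l$. We may assume that their normalized counting measures converge weakly on $T$ to some $\mu$. For fixed $\gamma'>\gamma$ and $L>0$, we have $\bar g_{\gamma_l}\ge\min(\bar g_{\gamma'},L)$ for large $l$. The diagonal contributes at most $L/n_l$ to the normalized energy of the truncated kernel. Hence
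\[
\iint\min(\bar g_{\gamma'},L)\,d\mu\,d\mu\le\En(\tau)-\epsilon.
\]
Letting $L\to\infty$ and $\gamma'\downarrow\gamma$ contradicts \eqref{sym}. \qed
\end{proof}

\section{Error Estimates and Convergence}\label{err}
In this section we write $\En=\En(\tau)$. We estimate the product of the first $n$ errors from both sides and then recover the individual errors by monotonicity.

\subsection{The lower estimate}
For a matrix $A$ with spectrum in $-\Sigma$ and a vector $\f$, let
\[
e_k(A,\f)=\inf_r\|\psi(A)\f-r(A)\f\|_2,
\]
where $r$ ranges over the elements of $\mathcal R_k$ without poles in the spectrum of $A$. If $A$ is normal and $\|\f\|_2=1$, then $e_k(A,\f)\le E_k$.

\begin{proposition}\label{lower}
There are diagonal matrices $A_n$ with spectrum in $-\Sigma$ and unit vectors $\f_n$ such that
\[
\sum_{k=0}^{n-2}\log e_k(A_n,\f_n)\ge-\En n^2-o(n^2).
\]
\end{proposition}
\begin{proof}
By a diagonal argument it suffices to prove the estimate with $\En$ replaced by $I(\mu)$, for each fixed $\mu$ as in Lemma \ref{lem}(i).

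\emph{Step 1: test functions.} Choose $a_1<\dots<a_n$ in the support of $\mu$ with $\mu([0,a_j])=(j-\frac12)/n$. These points are separated by at least $c/n$, and so are the points $J(a_j)$. Both normalized counting measures converge to $\mu=J\mu$. By the separation, pairs at distance less than $\eta$ contribute $O(n^2\eta\log(1/\eta))$ to the sum in \eqref{Delta}. Consequently
\begin{equation}\label{Da}
\log\Delta(\mathbf a)=-I(\mu)n^2+o(n^2),\qquad \log\Delta(J\mathbf a)=-I(\mu)n^2+o(n^2).
\end{equation}
Let $U_1,\dots,U_n$ be an orthonormal basis in $\mathcal H_\gamma$ of the span of the functions $S(\cdot,a_j)$, obtained by the Gram--Schmidt process. Let $V_1,\dots,V_n$ be obtained likewise from the functions $S(\cdot,J(a_j))$. Then
\[
\det[U_i(t_j)]=\frac{\det[S(t_i,a_j)]}{\Delta(\mathbf a)^{1/2}},\qquad
\det[V_i(J(t_j))]=\frac{\det[S(J(t_i),J(a_j))]}{\Delta(J\mathbf a)^{1/2}}.
\]

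\emph{Step 2: a large determinant.} Let $M(\lambda)=[\mathcal B_{\lambda\beta}(U_i,V_j)]$. Split the integral \eqref{andr} according to the number $l$ of points in $(\tau,1)$. The map $J$ reverses the order within each of the two intervals, so the permutation that sorts $J(t_1),\dots,J(t_n)$ depends only on $l$. By \eqref{cauchy}, the product of the two determinants has constant sign on each piece. Thus
\[
\det M(\lambda)=\sum_{l=0}^n\pm(\lambda\beta)^lZ_l,
\]
where $Z_l$ is the integral of the absolute value of that product over the $l$th piece.

Let $l_0$ be the number of the $a_j$ in $(\tau,1)$. For large $n$ the cube $|t_j-a_j|\le n^{-3}$ lies in the piece with index $l_0$. On this cube each of the $O(n^2)$ factors in \eqref{cauchy} differs from its value at $\mathbf t=\mathbf a$ by a relative amount $O(n^{-2})$. Hence
\[
Z_{l_0}\ge c\,n^{-3n}\Delta(\mathbf a)^{1/2}\Delta(J\mathbf a)^{1/2}.
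\]
The coefficients of a polynomial of degree at most $n$ are bounded by $C^n$ times its maximum modulus on $[\frac14,\frac12]$, by the Bernstein--Walsh and Cauchy inequalities. Since $\beta\ne0$, \eqref{Da} shows that for some $\lambda=\lambda_n\in[\frac14,\frac12]$
\begin{equation}\label{detM}
\log|\det M(\lambda)|\ge-I(\mu)n^2-o(n^2).
\end{equation}

\emph{Step 3: discretization.} Let $\Gamma=\partial\Sigma$, which is a single ray if $\vartheta=0$. Represent $U_i(t)$, $t>0$, by its Cauchy integral over the rays $s=\pm\mc\varrho e^{\mp\mc\vartheta}$, $\varrho>0$, which bound the sector of $\mathcal H_\gamma$. On these rays
\[
\frac1{t-s}=e^{\pm\mc\vartheta}\int_0^\infty e^{-t\xi e^{\pm\mc\vartheta}}e^{\pm\mc\varrho\xi}\,d\xi .
\]
Plancherel's theorem then yields
\[
U_i(t)=\int_\Gamma e^{-tx}u_i(x)\,|dx|,\qquad \|u_i\|_{L^2(\Gamma)}\le C,
\]
and similarly for $V_j$, with densities $v_j$.

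An integral of this form with density $u$ is bounded by $C\|u\|_{L^2}\,t^{-1/2}$, and $(tJ(t))^{-1/2}$ is integrable on $(0,1)$. We may therefore replace $u_i,v_j$ by continuous functions of compact support, and then the integrals by Riemann sums of step $h$, while changing $M(\lambda)$ as little as we wish. For the $U_i$ use a finite set $X$ of points of $\Gamma$ with modulus in $\{h,2h,\dots\}$. For the $V_j$ use a finite set $Y$ of points with modulus in $\{h/2,3h/2,\dots\}$. We obtain a matrix $\widetilde M$ with $\|\widetilde M\|_2\le Cn$ that still satisfies \eqref{detM}. By \eqref{key},
\begin{equation}\label{Mt}
\widetilde M_{ij}=-h^2\sum_{x\in X,\,y\in Y}\frac{\phi_{\lambda\beta}(\tau,x)-\phi_{\lambda\beta}(\tau,y)}{x-y}\,\tilde u_i(x)\tilde v_j(y),
\end{equation}
where $\tilde u_i(x)=(1-\lambda\beta e^{-x})u_i(x)$, $\tilde v_j$ is defined likewise, and
\[
h\sum_{x\in X}|\tilde u_i(x)|^2\le C,\qquad h\sum_{y\in Y}|\tilde v_j(y)|^2\le C.
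\]

For a function $e$ on $X\cup Y$, let $M_e$ be the matrix \eqref{Mt} with $e$ in place of $\phi_{\lambda\beta}(\tau,\cdot)$. The matrix $[h/(x-y)]_{x\in X,y\in Y}$ has norm at most $C$ by Hilbert's inequalities. Indeed, on a common ray its entries have the form $1/(l-l'+\frac12)$ up to a unimodular factor, and on different rays $|x-y|\ge(|x|+|y|)\sin\vartheta$. Separating the terms with $e(x)$ from those with $e(y)$ and using the Cauchy--Schwarz inequality, we find weights $w_{ij}(z)\ge0$, independent of $e$, with
\[
|(M_e)_{ij}|\le\sum_{z\in X\cup Y}w_{ij}(z)|e(z)|,\qquad \sum_zw_{ij}(z)\le C.
\]
Let $\f_n$ be the unit vector with nonnegative entries whose squares are proportional to $\sum_{i,j}w_{ij}(z)$. Then
\begin{equation}\label{Me}
\|M_e\|_2\le Cn^2\Bigl(\sum_z\f_n(z)^2|e(z)|^2\Bigr)^{1/2}.
\end{equation}

\emph{Step 4: comparison with a rational function.} The parameter $\lambda$ corresponds to a translation. With $d=-\log\lambda\in[\log2,\log4]$,
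\[
F(x+d)=\lambda^\tau\ell(x)\,\phi_{\lambda\beta}(\tau,x),
\]
where $\ell(x)=1$ if $\beta\ne1$ and $\ell(x)=x+d$ if $\beta=1$. On $\Sigma$ we have $|\lambda^\tau\ell|\ge c$. Let $A_n$ be the diagonal matrix with entries $-(z+d)$, $z\in X\cup Y$, which lie in $-\Sigma$.

Given $r\in\mathcal R_k$ without poles in the spectrum of $A_n$, put
\[
\tilde r(x)=\frac{r(-x-d)}{\lambda^\tau\ell(x)}\in\mathcal R_{k+1}.
\]
Write $\tilde r=P/Q$ in lowest terms. Then $(P(x)Q(y)-P(y)Q(x))/(x-y)$ is a polynomial of degree at most $k$ in $x$, so $M_{\tilde r}$ has rank at most $k+1$. Applying \eqref{Me} to $e=\phi_{\lambda\beta}(\tau,\cdot)-\tilde r$, we see that the singular values of $\widetilde M$ satisfy
\[
\sigma_{k+2}(\widetilde M)\le Cn^2e_k(A_n,\f_n),\qquad 0\le k\le n-2.
\]
Multiplying these inequalities and using $\sigma_1(\widetilde M)\le Cn$ and \eqref{detM} completes the proof. \qed
\end{proof}

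\subsection{The upper estimate}
\begin{proposition}\label{upper}
For every $\epsilon>0$ there are numbers $\sigma_1\ge\sigma_2\ge\dots\ge0$ such that, for all large $n$,
\begin{equation}\label{prod}
\sigma_1\cdots\sigma_n\le C^ne^{-(\En-\epsilon)n^2}
\end{equation}
and, with $m=\lceil n/\sqrt{\log n}\,\rceil$,
\begin{equation}\label{Esigma}
E_{k+2m+1}\le Cn^6\sigma_{k+1}+C(cn)^{-m},\qquad k\ge0.
\end{equation}
The constants may depend on $\epsilon$.
\end{proposition}
\begin{proof}
Take $\gamma'=\pi/(\pi-2\vartheta')>\gamma$ from Lemma \ref{lem}(ii), and fix $\vartheta_1\in(\vartheta,\vartheta')$. Let $\Sigma_1$ be the closed sector of half-angle $\vartheta_1$ around the real axis, opening to the right, with vertex at $-\delta<0$. Choose $\delta$ so small that $1-\beta e^{-x}$ has no zero in $\Sigma_1$, apart from $x=0$ when $\beta=1$. Then $f(\tau,\cdot)$ is analytic near $\Sigma_1$ and tends to zero at infinity in $\Sigma_1$.

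Let $\Omega=\mathbb C\setminus\Sigma_1$, and orient $\Gamma_1=\partial\Sigma_1$ with $\Sigma_1$ on its left. On the Hardy--Smirnov space of $\Omega$ consider the compact Hankel form
\[
\mathsf H(u,v)=\frac1{2\pi\mc}\int_{\Gamma_1}f(\tau,x)u(x)v(x)\,dx,
\]
and let $\sigma_1\ge\sigma_2\ge\dots$ be its singular values. We use the Adamyan--Arov--Krein theorem \cite{AAK}, \cite[Ch.~4]{Pel}, transferred to $\Omega$ by a conformal map. It states that for each $k\ge0$ there are $r\in\mathcal R_k$ with all its poles in $\Omega$, and a bounded analytic function $\eta$ on $\Omega$, such that
\begin{equation}\label{aak}
|f(\tau,\cdot)-r-\eta|\le\sigma_{k+1}\quad\text{a.e. on }\Gamma_1 .
\end{equation}

\emph{Proof of \eqref{prod}.} Associate with $u$ the function
\[
U(t)=\frac1{2\pi\mc}\int_{\Gamma_1}f(t,x)u(x)\,dx,
\]
and define $V$ from $v$ in the same way. For $|\arg t|\le\pi/2-\vartheta'$ and $x=-\delta+\xi e^{\pm\mc\vartheta_1}$ we have $|e^{-tx}|\le|e^{\delta t}|e^{-c|t|\xi}$. Hence $U$ is analytic in this sector and
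\begin{equation}\label{Ubound}
|U(t)|\le C\|u\|\,|e^{\delta t}|\,(1+|t|^{-1/2}).
\end{equation}

We claim that $\mathsf H(u,v)=-\mathcal B_\beta(U,V)$. Suppose first that $u(x)=1/(x-x_1)$ and $v(x)=1/(x-x_2)$, with $x_1,x_2$ in the interior of $\Sigma_1$. Then $U=f(\cdot,x_1)$ and $V=f(\cdot,x_2)$ on $(0,1]$, and the residue theorem reduces the claim to \eqref{keyf}. Such functions span a dense subspace, since a M\"obius transformation takes $\Omega$ to a bounded domain with piecewise circular boundary \cite[Ch.~10]{Dur}. Both sides are continuous in $u$ and $v$ by \eqref{Ubound}, which proves the claim.

The product $\sigma_1\cdots\sigma_n$ is the maximum of $|\det[\mathsf H(u_i,v_j)]|$ over pairs of orthonormal systems. By \eqref{Ubound}, the functions $t^{1/4}(1+t)^{-1}e^{-\delta t}U_i(t)$ have norm at most $C$ in $\mathcal H_{\gamma'}$. Using \eqref{gram} and \eqref{Delta} with $\gamma'$ in place of $\gamma$, we get for $t_j\in(0,1)$
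\[
|\det[U_i(t_j)]|\le C^n\prod_jt_j^{-3/4}\exp\Bigl(-\frac12\sum_{i\ne j}g_{\gamma'}(t_i,t_j)\Bigr),
\]
and the same bound holds for the $V_i$. Inserting these bounds in \eqref{andr} and applying Lemma \ref{lem}(ii) gives
\[
\sigma_1\cdots\sigma_n\le C^ne^{-(\En-\epsilon)n^2}\Bigl(\int_0^1(tJ(t))^{-3/4}dt\Bigr)^n.
\]
The integral is finite because $t$ and $J(t)$ do not vanish at the same point.

\emph{Proof of \eqref{Esigma}.} For $x\in\Sigma$ and $\zeta\in\Gamma_1$ we have $|\zeta-x|\ge c(1+|\zeta|)$. Integrate $f(\tau,\zeta)-r(\zeta)-\eta(\zeta)$ against $x/(2\pi\mc\,\zeta(\zeta-x))$ over $\Gamma_1$. The term $\eta$ contributes nothing, and $f(\tau,\cdot)-r$ contributes the difference of its values at $x$ and at $0$. By \eqref{aak}, adding a constant to $r$ therefore gives $r_1\in\mathcal R_k$ with
\[
|f(\tau,x)-r_1(x)|\le C\sigma_{k+1}|x|,\qquad x\in\Sigma.
\]
Put $r_2=r_1$ if $\beta\ne1$, and $r_2=1+xr_1$ if $\beta=1$. Then $r_2\in\mathcal R_{k+1}$ and $|F-r_2|\le C\sigma_{k+1}(1+|x|)^2$ on $\Sigma$.

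To remove the growth at infinity, use
\[
\chi(x)=\Bigl(1-\Bigl(\frac{x}{x+n^2}\Bigr)^m\Bigr)^2\in\mathcal R_{2m}.
\]
For $\operatorname{Re}x\ge0$ it satisfies $(1+|x|)^2|\chi(x)|\le4m^2n^4$ and $|1-\chi(x)|\le3(|x|/n^2)^m$. Since $|F(x)|\le Ce^{-c|x|}$ on $\Sigma$ and $m\le n$,
\[
|F-\chi r_2|\le|\chi|\,|F-r_2|+|F|\,|1-\chi|\le Cn^6\sigma_{k+1}+C\Bigl(\frac{m}{cn^2}\Bigr)^m
\]
on $\Sigma$. This gives \eqref{Esigma}. \qed
\end{proof}

\subsection{The exact rate}
The two propositions combine to give our main result.

\begin{theorem}\label{main}
Let $0<\tau\le1$ and $0\le\vartheta<\pi/2$. Let $\psi=q(\tau,\cdot)$, or $\psi=p_\beta(\tau,\cdot)$ with $0<|\beta|\le1$, $\beta\ne1$. Then the errors \eqref{En} satisfy
\[
\lim_{n\to\infty}E_n^{1/n}=\rho(\tau),
\]
with $\rho(\tau)\in(0,1)$ given by \eqref{energy}. Moreover:
\begin{itemize}
\item[(a)] There are $r_n\in\mathcal R_n$ such that $\|\psi(A)-r_n(A)\|_2\le\rho(\tau)^{n+o(n)}$ for every matrix $A$ with numerical range in $-\Sigma$. The term $o(n)$ does not depend on $A$.
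\item[(b)] For each $n$ there are a normal matrix $A$ with spectrum in $-\Sigma$ and a unit vector $\f$ such that $\|\psi(A)\f-r(A)\f\|_2\ge\rho(\tau)^{n+o(n)}$ for every $r\in\mathcal R_n$ for which $r(A)$ is defined.
\end{itemize}
\end{theorem}
\begin{proof}
The sequence $E_k$ is bounded and nonincreasing, and Proposition \ref{lower} gives
\begin{equation}\label{sumlow}
\sum_{k<n}\log E_k\ge-\En n^2-o(n^2).
\end{equation}
Applying this with $2n$ in place of $n$ and using monotonicity, we obtain $E_n\ge e^{-Cn}$ for large $n$.

The last term of \eqref{Esigma} is $\exp(-(1+o(1))n\sqrt{\log n})$. For large $n$ and all $k<n$ it is therefore less than half of the left-hand side, and so $E_{k+2m+1}\le2Cn^6\sigma_{k+1}$. We have $|\log E_k|=O(n)$ for $k\le2n$, and $m=o(n)$. Shifting the index by $2m+1$ thus changes the sum in \eqref{sumlow} by $o(n^2)$. By \eqref{prod},
\[
\sum_{k<n}\log E_k\le-(\En-\epsilon)n^2+o(n^2).
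\]
Since $\epsilon$ is arbitrary, $L_n:=-\sum_{k<n}\log E_k\sim\En n^2$. For $0<j<n$, monotonicity gives
\[
\frac{L_n-L_{n-j}}{j}\le-\log E_n\le\frac{L_{n+j}-L_n}{j}.
\]
Taking $j=\lfloor\eta n\rfloor$, and letting first $n\to\infty$ and then $\eta\to0$, yields $-\log E_n\sim2\En n$.

Part (a) follows from the Crouzeix--Palencia theorem \cite{CP}. It states that $\|e(A)\|_2$ is at most $1+\sqrt2$ times the maximum of $|e|$ on the numerical range of $A$, for every $e$ analytic near that set.

For (b), let $e_k=e_k(A_{2n},\f_{2n})$, with $A_{2n},\f_{2n}$ from Proposition \ref{lower}. Then $e_k$ is nonincreasing, and $\log e_k\le\log E_k\le-2\En k+o(n)$ uniformly for $k\le2n$. Suppose that $\log e_n\le-2\En(1+\eta)n$ for some $\eta\in(0,1)$ and infinitely many $n$. For these $n$ and for $n\le k\le(1+\eta/2)n$ we have $\log e_k\le-2\En k-\En\eta n$. Hence
\[
\sum_{k=0}^{2n-2}\log e_k\le-4\En n^2-\tfrac12\En\eta^2n^2+o(n^2),
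\]
which contradicts Proposition \ref{lower}. \qed
\end{proof}

\begin{remark}\label{exp}
The function $p_{1/2}(1,w)$ is the image of $e^w$ under the map $z\mapsto z/(1-z/2)$. This map preserves $\mathcal R_n$ and is bi-Lipschitz on $|z|\le3/2$. Hence $\rho(1)$ is also the rate of best rational approximation of $e^w$ on $-\Sigma$.
\end{remark}

\section{Dependence of the Rate on Time}\label{dep}
Let $\mu_0$ be the minimizer in \eqref{energy} for $\tau=1$, and put
\[
\En_0=I(\mu_0),\qquad \Phi(t)=\int g_\gamma(s,t)\,d\mu_0(s).
\]
Minimality along line segments gives
\begin{equation}\label{var}
I(\mu_0,\nu)\ge\En_0\qquad\text{for all }\nu\in\mathcal M_1\text{ of finite energy}.
\end{equation}
For $t>s$ we have $g_\gamma(s,t)=2\sum_{j\text{ odd}}(s/t)^{j\gamma}/j$. Thus $\Phi$ is continuous, convex and strictly decreasing on $(1,\infty)$, and it tends to $0$ at infinity. By monotone convergence $\Phi(1+)=\Phi(1)$.

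We claim that $\Phi(1)\ge2\En_0$. We may assume $\Phi(1)<\infty$. Take for $\nu$ in \eqref{var} the uniform distribution on $[0,h]\cup[1-h,1]$, and let $h\to0$. The mean of $g_\gamma(s,\cdot)$ over $[0,h]$ is a bounded function of $s/h$, and it tends to $0$ for each $s>0$. The mean over $[1-h,1]$ is at most $g_\gamma(s,1)+C$, and it tends to $g_\gamma(s,1)$ for each $s<1$. By dominated convergence $I(\mu_0,\nu)\to\Phi(1)/2$, which proves the claim.

There is therefore a unique $m_*>1$ with $\Phi(m_*)=\En_0$. We set
\begin{equation}\label{taustar}
\tau_*=\frac1{2m_*-1}\in(0,1).
\end{equation}

\begin{theorem}\label{shape}
Let $0\le\vartheta<\pi/2$. Then $\rho(\tau)=\rho(1)$ for $\tau_*\le\tau\le1$. On $(0,\tau_*]$ the function $\rho$ is strictly decreasing, and
\[
\rho(1)<\rho(\tau)<\sqrt{\rho(1)}\quad(0<\tau<\tau_*),\qquad \lim_{\tau\to0+}\rho(\tau)=\sqrt{\rho(1)}.
\]
\end{theorem}
\begin{proof}
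Let $\tau<1$ and $m=(1+1/\tau)/2$. After dilation by $1/\tau$, the elements of $\mathcal M_\tau$ become the measures
\[
\mu=(1-b)\mu_1+b\mu_2,\qquad 0\le b\le1,
\]
where $\mu_1\in\mathcal M_1$ and $\mu_2$ is a non-atomic probability measure on $[1,2m-1]$, symmetric about $m$. Taking $b=0$ shows that $\En(\tau)\le\En_0$.

If $\tau\ge\tau_*$, then $m\le m_*$. For $\mu$ of finite energy, \eqref{var} and Jensen's inequality give
\[
I(\mu_0,\mu)\ge(1-b)\En_0+b\,\Phi(m)\ge\En_0.
\]
Since $I(\mu_0,\mu)^2\le\En_0I(\mu)$, it follows that $\En(\tau)=\En_0$.

If $\tau<\tau_*$, then $\Phi(m)<\En_0$. Take $\mu_1=\mu_0$, and let $\mu_2$ be uniform on a short interval centred at $m$. The derivative of $I(\mu)$ with respect to $b$ at $b=0$ is $2(\int\Phi\,d\mu_2-\En_0)<0$. Hence $\En(\tau)<\En_0$.

Every admissible $\mu_2$ is symmetric on $[0,2m]$, so it is a dilation of an element of $\mathcal M_1$, and $I(\mu_2)\ge\En_0$. For $\tau<\tau_*$ the minimizer must therefore have $0<b<1$, and
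\[
\En(\tau)>(1-b)^2I(\mu_1)+b^2I(\mu_2)\ge\En_0/2.
\]
Now let $m'>m$ and dilate the part $\mu_2$ of this minimizer by $m'/m$. The new measure is symmetric about $m'$ and supported in $[1,2m'-1]$. Its energy is unchanged, while its mutual energy with $\mu_1$ is strictly smaller. Thus $\En(\tau)$ is strictly increasing on $(0,\tau_*]$.

Finally, by Lemma \ref{lem}(i), choose $\nu\in\mathcal M_1$ with compact support in $(0,1)$ and $I(\nu)\le\En_0+\epsilon$. Take $b=1/2$ and $\mu_1=\nu$, and let $\mu_2$ be the dilation of $\nu$ by $2m$. This choice is admissible for large $m$, and $I(\mu_1,\mu_2)\to0$ as $m\to\infty$. Hence $\limsup_{\tau\to0+}\En(\tau)\le(\En_0+\epsilon)/2$, and the limit follows. \qed
\end{proof}

\begin{remark}
Since $q(0,w)=q(1,w)-w$, the rate for $q(0,\cdot)$ is $\rho(1)$. The rate is therefore discontinuous at $\tau=0$.
\end{remark}

\section{Explicit Constants for Hermitian Matrices}\label{herm}
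Let now $\vartheta=0$, so that $\gamma=1$. We compute $\mu_0$ and $\Phi$ by means of the polygon
\[
\Pi=\{\operatorname{Re}t>0,\ \operatorname{Im}t>0\}\cup(0,1)\cup\{\operatorname{Re}t<1,\ \operatorname{Im}t<0\}.
\]
It has the vertices $0$ and $1$, with interior angle $3\pi/2$, and two vertices at infinity. We write $\eK,\eE$ and $\eK',\eE'$ for the complete elliptic integrals with modulus $k$ and with the complementary modulus $k'$. The identities for elliptic functions used below can be found in \cite[Chs.~19, 22]{NIST}.

\subsection{The conformal map}
For a suitable $k\in(0,1)$ there is a conformal map $t(z)$ of the rectangle $0<\operatorname{Re}z<\eK$, $0<\operatorname{Im}z<\eK'$ onto $\Pi$ that takes corners to vertices, with $t(0)=0$ and $t(\eK+\mc\eK')=1$. It sends the bottom, right, top and left sides to $(-\infty,0]$, $1-\mc[0,\infty)$, $[1,\infty)$ and $\mc[0,\infty)$, respectively. As $\Pi$ is invariant under $t\mapsto1-t$,
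\begin{equation}\label{refl}
t(\eK+\mc\eK'-z)=1-t(z).
\end{equation}

The derivative $t'$ is real on all four sides. By reflection it extends to an elliptic function with periods $2\eK$ and $2\mc\eK'$. It has double zeros at $0$ and $\eK+\mc\eK'$, double poles at $\eK$ and $\mc\eK'$, and no other zeros or poles modulo the periods. Therefore
\[
t'(z)=-\alpha\,\frac{\sn^2z\,\dn^2z}{\cn^2z},\qquad\alpha>0.
\]
With $\varepsilon(z)=\int_0^z\dn^2\zeta\,d\zeta$, differentiation verifies that
\begin{equation}\label{tz}
t(z)=\alpha\Bigl(2\varepsilon(z)-z-\frac{\sn z\,\dn z}{\cn z}\Bigr).
\end{equation}
At $z=\eK+\mc\eK'$ we have $\dn z=0$ and $\varepsilon(z)=\eE+\mc(\eK'-\eE')$. The condition $t(z)=1$ at this point reads
\[
\alpha\bigl[(2\eE-\eK)+\mc(\eK'-2\eE')\bigr]=1.
\]
Hence $\eK'=2\eE'$. This determines $k'$, because the quotient $\eK'/\eE'$ increases with $k'$. Legendre's relation $\eE\eK'+\eE'\eK-\eK\eK'=\pi/2$ now gives
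\begin{equation}\label{leg}
2\eE-\eK=\pi/\eK',\qquad\alpha=\eK'/\pi.
\end{equation}

The function $y=\sn^2z$ maps the rectangle onto the upper half-plane, and
\[
\frac{\sn^2z\,\dn^2z}{\cn^2z}=k^2y+k'^2\frac{y}{1-y}.
\]
Consequently $\operatorname{Im}t'<0$ inside the rectangle.

\subsection{The equilibrium measure and the threshold}
Let $z(t)$ be the inverse map, and define $\Psi(t)=(\pi/\eK')\operatorname{Re}z(t)$ on the closure of $\Pi$. By \eqref{refl},
\begin{equation}\label{Psisym}
\Psi(t)+\Psi(1-t)=\pi\eK/\eK'.
\end{equation}
Restrict $\Psi$ to the first quadrant and extend it to the right half-plane by $\Psi(\bar t)=\Psi(t)$. The extension is bounded and vanishes on the imaginary axis. It is harmonic off $[0,1]$, since its normal derivative vanishes on $(1,\infty)$. On $(0,1)$ its derivative in the upward direction is $-(\pi/\eK')\operatorname{Im}z'(t)$, which is negative. Thus the extension is the Green potential in the right half-plane of the positive measure
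\[
d\nu_0(t)=\frac{\operatorname{Im}z'(t)}{\eK'}\,dt,\qquad 0<t<1.
\]
This measure has total mass $\operatorname{Im}(z(1)-z(0))/\eK'=1$, and it is symmetric about $1/2$ by \eqref{refl}.

By \eqref{Psisym}, $I(\nu_0,\nu)=\pi\eK/(2\eK')$ for every $\nu\in\mathcal M_1$, including $\nu=\nu_0$. The inequality $I(\nu_0,\nu)^2\le I(\nu_0)I(\nu)$ then shows that
\begin{equation}\label{E0}
\mu_0=\nu_0,\qquad\Phi=\Psi\ \text{ on }(0,\infty),\qquad 2\En_0=\pi\eK/\eK'.
\end{equation}
We arrive at the following result.

\begin{theorem}\label{explicit}
Let $\vartheta=0$, and let $\kappa=0.9089\ldots$ be the root in $(0,1)$ of $\eK(\kappa)=2\eE(\kappa)$. Then
\[
\rho(1)=H=\exp\Bigl(-\pi\frac{\eK(\sqrt{1-\kappa^2})}{\eK(\kappa)}\Bigr),\qquad
\tau_*=\frac{\pi}{2\kappa\eK(\kappa)}\approx0.7446 .
\]
In particular, for $0<\tau\le1$, the best rational approximations to $q(\tau,\cdot)$ on $(-\infty,0]$ converge at the rate $H$ if and only if $\tau\ge\tau_*$.
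\end{theorem}
\begin{proof}
Here $\kappa=k'$, and the formula for $\rho(1)$ is \eqref{E0}. The point $m_*>1$ at which $\Phi=\En_0$ corresponds to $z=\eK/2+\mc\eK'$. By \eqref{refl}, $m_*=1-t(\eK/2)$. At $z=\eK/2$ we have
\[
\frac{\sn z\,\dn z}{\cn z}=1,\qquad 2\varepsilon(z)=\eE+1-k'.
\]
So \eqref{tz} and \eqref{leg} give
\[
t(\eK/2)=\frac{\eK'}{\pi}\Bigl(\eE-\frac{\eK}2-k'\Bigr)=\frac12-\frac{k'\eK'}{\pi}.
\]
Hence $2m_*-1=2k'\eK'/\pi$, and \eqref{taustar} gives the value of $\tau_*$. The last assertion follows from Theorems \ref{main} and \ref{shape}. \qed
\end{proof}

\begin{remark}
Theorem \ref{explicit} and Remark \ref{exp} recover the `1/9' theorem of \cite{GR}, which was not used in the proofs. Since $H$ is the nome belonging to $\kappa$, the threshold can also be written as
\[
\tau_*=\frac{1}{4\sqrt H\,(1+H^2+H^6+H^{12}+\cdots)^2}.
\]
\end{remark}

\begin{remark}
Consider the BVP \eqref{bvp} at a fixed time $\tau$, for all Hermitian negative semidefinite $A$, in exact arithmetic. By Theorem \ref{main}, the least degree that guarantees an error of at most $10^{-D}\|\f\|_2$ is asymptotic to $D/\log_{10}(1/\rho(\tau))$ as $D\to\infty$. This amounts to about $1.03$ operations per digit for $\tau\ge\tau_*$. For $0<\tau<\tau_*$ the cost per digit is larger, and it increases to about $2.07$ as $\tau\to0$.
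\end{remark}

\section{Conclusions and Future Work}\label{end}
For each fixed $\tau\in(0,1]$ we have found the exact geometric rate of best rational approximation to the generating function of Bernoulli polynomials, on the negative axis and on sectors of half-angle less than $\pi/2$. It gives the worst-case asymptotic cost of solving the associated non-local BVP by shifted solves and matrix-vector products. Above the threshold $\tau_*$ this cost per digit is the same as for the initial value problem. Below the threshold it is strictly larger, but always less than twice as large.

Several questions remain. For $\tau<\tau_*$ the rate is given by the convex minimization problem \eqref{energy}, and we have not solved this problem in closed form. Our estimates concern $n$th roots only, and they do not locate the poles of the best approximants. It would be useful to know how many of these poles lie near the points $2\pi\mc k$ used in \cite{AG,BEG}. Finally, for conditions involving three or more times, the analogue of \eqref{key} contains integrals over overlapping intervals. The sign argument of Proposition \ref{lower} then no longer applies, and we do not know the exact rate.

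\end{document}
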